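# A recovery theorem for the fuzzy subspace clustering (FSC) algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine where the fuzzy subspace clustering (FSC) algorithm converges, and how fast, on two subspace clusters hidden among noise dimensions. Suppose that $s$ of the $d$ dimensions are cluster dimensions, where $s\to\infty$ and $s=o(\sqrt d)$, and that there are at least $d^3$ points. We prove that FSC, run from its own random initialization, recovers the clusters for every fuzzifier $\alpha>1$, even if they have the same center. Recovery takes about $\log d/\log s$ iterations when the centers coincide, and half as many when they are well apart. We also show that $\alpha=3$ is a critical fuzzifier: thin spurious clusters trap the iteration when $\alpha<3$ and widen when $\alpha>3$.

*Keywords:* Clustering; Subspace clustering; Random initialization; Rate of convergence; Exact recovery

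## 1. Introduction

Soft subspace clustering algorithms give each cluster its own dimension weights [1]. The FSC algorithm of Gan et al. [2] is of this kind; without its regularizer $\varepsilon$, it has the objective function of Chan et al. [3]. Gan and Wu [4] studied its convergence to the set of points that no single update can improve. Their theorem does not say which point is reached. They measured the number of iterations on synthetic data and left open an analytic formula for it.

The initialization in Ref. [4] raises a specific question. All weights start equal, so the first partition is cut by a hyperplane whose direction is determined almost entirely by noise. Suppose that two clusters share a center and differ only in their subspaces. Then no hyperplane separates them. Good weights require a good partition, and a good partition requires good weights. Can FSC get started at all?

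We show that it can, on the data model used in Ref. [4]. Because the first hyperplane misses the common center, it has a very small overlap with the true clusters. Each iteration amplifies this overlap by an explicit factor, which yields a formula for the number of iterations (Theorem 9).

We know of no earlier recovery guarantee for the FSC iteration. Work on feature-weighted clustering has treated the consistency of global minimizers [5] and the form of the objective function [6]. Guarantees for Lloyd-type methods that learn covariances or subspaces assume a good initial partition [7,8]. Random starts have been analyzed for two spherical Gaussians with distinct means [9–11] and for symmetric mixed regression [12].

The closest work is that of Chaudhuri et al. [9], who study a variant of 2-means with fresh samples in each round. We take from that line of work the idea of following a small correlation as it grows. Here the means may coincide, the metric is learned, and the same data are used in every round. On the other hand, we need more data than Refs. [9–11] do.

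## 2. The FSC algorithm

Let $D=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^d$, let $\alpha>1$ and $\varepsilon\ge0$, and put $p=1/(\alpha-1)$. We consider two clusters. A partition is described by a region $A\subset\mathbb R^d$ and its complement $B$, and $|A|$ denotes the number of data points in $A$. The FSC objective function is

$$E_{\alpha,\varepsilon}=\sum_{X\in\{A,B\}}\sum_{h=1}^d (w_h^X)^\alpha\Big(\varepsilon+\sum_{\mathbf x_i\in X}(x_{ih}-z_h^X)^2\Big),$$

where $\mathbf w^A$ and $\mathbf w^B$ are probability vectors.

Given $A$, the best center $\mathbf z^A$ is the mean of the data in $A$. The best weights $w^A_h$ are proportional to $(V_h^A)^{-p}$, where $V_h^A$ is the variance of those data in dimension $h$, plus $\varepsilon/|A|$. Define

$$N(V)=\Big(\frac1d\sum_{l}V_l^{-p}\Big)^{-\alpha},\qquad \omega_h(V)=N(V)V_h^{-p-1},$$

and write $N^A=N(V^A)$ and $\omega^A=\omega(V^A)$. Then $\omega_h^A=(dw_h^A)^\alpha$. Up to the common factor $d^\alpha$, the distance used by FSC is

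$$d_A(\mathbf x)=\sum_h\omega_h^A(x_h-z_h^A)^2. \tag{1}$$

**Algorithm 1.** FSC with two clusters [4].

1. Take two random data points as centers, set all weights to $1/d$, and assign each point to the nearer center.
2. Update the centers and then the weights. Replace $A$ by $\{\mathbf x:d_A(\mathbf x)<d_B(\mathbf x)\}$.
3. Repeat Step 2 until the objective function does not change.

In the runs considered below, both clusters stay nonempty and all $V_h$ stay positive. The updates then have unique minimizers. Hence the algorithm terminates, and it does so at the first iteration that changes neither centers nor weights. We extend each run to an infinite sequence that is constant after termination.

## 3. Two limit theorems

We use two probabilistic tools. The first combines the maximal inequality for Vapnik–Chervonenkis (VC) classes [13, Theorems 2.6.4 and 2.14.1] with the Efron–Stein inequality [14, Theorem 3.1].

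**Theorem 1.** *Let $X_1,\dots,X_m$ be independent copies of $X$, let $\mathbb Ef(X)^2\le1$, and let $\mathcal A$ be a suitably measurable class of sets with VC dimension at most $v$, where $v\ge1$. Then*

$$\sup_{A\in\mathcal A}\Big|\frac1m\sum_if(X_i)1_A(X_i)-\mathbb Ef(X)1_A(X)\Big|$$

*has mean at most $C\sqrt{v/m}$ and variance at most $2/m$, where $C$ is absolute.*

The second is a local limit theorem, proved in Appendix A by the classical Fourier method. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $J=[-\sqrt3,\sqrt3]$.

**Lemma 2.** *Let the $x_h$ be independent and uniform on $J$, and let $S=\sum_h(\ell_hx_h+q_h(x_h^2-1))$. Suppose that $\sum\ell_h^2\to1$, $\max|\ell_h|\to0$ and $\sum q_h^2\to0$. Then $u\mapsto\Pr(S+u>0)$ and its first three derivatives converge uniformly to $\Phi$ and its derivatives.*

We also use Bernstein's inequality [15, Theorem 2.8.2]. If the $X_h$ are independent, centered and uniformly subexponential, then

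$$\Pr\Big(\sum_h a_hX_h\ge u\Big)\le\exp\big(-c\min\{u^2/\|a\|_2^2,\ u/\|a\|_\infty\}\big).$$

## 4. Recovery by FSC

We use the anchor point model [4,16] without outliers, scaled so that the noise has variance 1. Fix $\alpha>1$ and $\beta>0$.

The data consist of two planted clusters $D_1,D_2$ with proportions $\pi_1,\pi_2\ge\beta$. All entries are independent, and the points of $D_j$ have law $P_j$. Cluster $j$ has a set $I_j$ of cluster dimensions. Under $P_j$, the coordinate $x_h$ is uniform on $J$ if $h\notin I_j$. If $h\in I_j$, it is normal, with mean in $J$ and variance in $[\beta,1]$.

Let $I=I_1\cup I_2$ and $s=|I|$, and call the dimensions outside $I$ *noise dimensions*. Let $m_{jh}$ and $\sigma_{jh}^2$ be the mean and variance of $x_h$ under $P_j$. We assume that

$$\sum_h\big[(m_{1h}-m_{2h})^2+(\sigma_{1h}^2-\sigma_{2h}^2)^2\big]\ge\beta s \tag{2}$$

and that, as $d\to\infty$,

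$$s\to\infty,\qquad s=o(\sqrt d),\qquad n\ge d^3,\qquad 0\le\varepsilon\le n/d. \tag{3}$$

Let $P=\pi_1P_1+\pi_2P_2$. We write $\mathbb E$, $\mathbb E_j$ and $\hat{\mathbb E}$ for averages under $P$, under $P_j$ and over $D$. FSC commutes with translations, so we may assume that $\mathbb Ex_h=0$. Put

$$\nu_h=\mathbb Ex_h^2,\quad y_h=x_h^2-\nu_h,\quad \Delta_h=\mathbb E_1x_h-\mathbb E_2x_h,\quad \Gamma_h=\mathbb E_1y_h-\mathbb E_2y_h.$$

The distance between the true centers is $\delta=\|\Delta\|$. The *amplification factor* is

$$\lambda=\pi_1\pi_2\sum_{h\in I}\Big(\frac{\Delta_h^2}{\nu_h^{p+1}}+\frac{p+1}{2}\,\frac{\Gamma_h^2}{\nu_h^{p+2}}\Big). \tag{4}$$

Since $\Gamma_h=\sigma_{1h}^2-\sigma_{2h}^2+(\pi_2-\pi_1)\Delta_h^2$, Eq. (2) gives $\lambda\asymp\|\Delta\|^2+\|\Gamma\|^2\asymp s$.

**Definition 3.** A *rule* is a function

$$Q(\mathbf x)=b+\sum_h(\ell_hx_h+q_hy_h),$$

and its region is $A=\{Q>0\}$. It is *normalized* if $\sum_{h\notin I}\ell_h^2=1$. Its *gap* and *overlap* are

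$$a=\mathbb E_1Q-\mathbb E_2Q,\qquad \theta=P_1(A)-P_2(A).$$

Its *successor* $Q'$ is the rule $d_B-d_A$, normalized by a positive factor whenever this is possible. Primes denote quantities that belong to $Q'$.

Algorithm 1 produces a normalized linear rule $Q_0$ followed by its successors $Q_1,Q_2,\dots$. We write $b_t$, $a_t$ and $\theta_t$ for the quantities that belong to $Q_t$.

Fix a failure probability $\gamma>0$. Constants may depend on $\alpha$, $\beta$ and $\gamma$. All statements are for large $d$, and all $o(1)$ terms are uniform over the rules and dimensions concerned.

Rules form a linear space of dimension $2d+1$, so their regions have VC dimension at most $2d+1$. Apply Theorem 1 and Chebyshev's inequality to each planted cluster and each of the $2d+1$ functions below. With probability at least $1-\gamma$, every region $A$ of a rule, and its complement, satisfies

$$\big|\hat{\mathbb E}[f1_A]-\mathbb E[f1_A]\big|\le C\sqrt{d/n}\le C/d\qquad\text{for all } f\in\{1,x_h,y_h\}. \tag{5}$$

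The same holds within each planted cluster. We work on this event. In particular, a rule misclassifies a fraction at most $1-|\theta|+O(1/d)$ of the data, up to renaming the clusters.

A rule is *balanced* if $c_0\le P(A)\le1-c_0$, where $c_0\le\beta/2$ is a sufficiently small constant. Every rule with $|\theta|\ge1/2$ is balanced. Let

$$\eta=\max\{s^{-1/4},(s/\sqrt d)^{1/2}\}=o(1),\qquad e_h=|\Delta_h\ell_h|+\ell_h^2+|q_h|.$$

**Definition 4.** Let $\zeta\ge1/d$, and let $K$ be the constant chosen in Proposition 5. A normalized rule is *diffuse at level $\zeta$* if

$$|b|\le K,\qquad |a|\le\eta,\qquad \sum_{h\in I}(\ell_h^2+q_h^2)\le\eta, \tag{6a}$$

$$e_h\le\zeta\quad\text{for all }h\notin I, \tag{6b}$$

$$\zeta\le\eta|\theta|,\qquad \sum_{h\in I}e_h\le\eta s|\theta|. \tag{6c}$$

Thus a diffuse rule is spread over many noise dimensions, but its overlap is large enough to control the next step. The following four propositions describe the stages of a run. They are proved in Appendix A.

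**Proposition 5.** *For a suitable $K$, with probability at least $1-\gamma$, the rule $Q_0$ is diffuse at level $7/d$ and*

$$c\Theta\le|\theta_0|\le C\sqrt s\,\Theta,\qquad\text{where }\Theta=\delta/\sqrt d+\sqrt s/d.$$

**Proposition 6.** *Let $Q$ be diffuse at level $\zeta\le d^{-2/3}$. Then $\theta=o(1)$ and*

$$a'=(1+o(1))\,\lambda\theta/\phi(b).$$

*If $|a'|\le\eta$, then $\theta'=(1+o(1))\phi(b')a'$, and $Q'$ is diffuse at level $K_1\zeta$ for a constant $K_1$. If $|a'|>\eta$, then $Q'$ is balanced and $|\theta'|\ge c\eta$.*

**Proposition 7.** *There is a constant $K_2$ such that, if $Q$ is balanced and $\sqrt s|\theta|\ge K_2$, then $\theta'$ has the sign of $\theta$ and $|\theta'|\ge1-2e^{-cs\theta^2}$.*

**Proposition 8.** *Suppose that $s/\log n\to\infty$. Outside a further event of probability $o(1)$, the successor of every rule with $|\theta|\ge1-1/n$ splits $D$ exactly into $D_1$ and $D_2$.*

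**Theorem 9** (*Recovery by FSC*). *Assume Eqs. (2) and (3). With probability tending to 1, there is an integer*

$$\tau=\frac{\log d-\log(1+\delta\sqrt d)}{\log\lambda+o(1)}+O(1) \tag{7}$$

*for which the run of Algorithm 1 has the following properties.*

*(a) For $t<\tau$ we have $\theta_t=o(1)$. For $1\le t<\tau$ we have $a_{t+1}=(1+o(1))\lambda a_t$.*

*(b) Every $Q_t$ with $t>\tau$, and in particular the output, misclassifies $o(n)$ points.*

*(c) If $s/\log n\to\infty$, the output is exactly $\{D_1,D_2\}$, and the number $T$ of iterations satisfies $\tau<T\le\tau+5$.*

**Proof.** We work on the events of Eq. (5) and Proposition 5. Let $\tau$ be the first $t\ge1$ with $|a_t|>\eta$. By Proposition 6 and induction, $Q_t$ is diffuse at level $7K_1^t/d$ for $t<\tau$, and

$$|a_t|=\big((1+o(1))\lambda\big)^t\,|\theta_0|/\phi(b_0),\qquad 1\le t\le\tau. \tag{8}$$

To justify the induction, note that $|\theta_0|\ge1/d$ and $\lambda\ge cs$. So Eq. (8) and $|a_t|\le\eta$ force $t=O(\log d/\log s)=o(\log d)$. The levels therefore remain $d^{-1+o(1)}\le d^{-2/3}$. This proves (a).

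By Proposition 5,

$$\log(1/|\theta_0|)=\log d-\log(1+\delta\sqrt d)+O(\log s).$$

Since $s^{-1/4}\le\eta\le1$, Eq. (7) follows from Eq. (8).

The rule $Q_\tau$ is balanced and $\sqrt s|\theta_\tau|\ge cs^{1/4}$. Proposition 7 gives $|\theta_{\tau+1}|=1-o(1)$, and then $|\theta_t|\ge1-2e^{-cs}$ for all $t\ge\tau+2$, with no change of sign. This proves (b).

If $s/\log n\to\infty$, Proposition 8 shows that all $Q_t$ with $t\ge\tau+3$ give the planted partition. Iterations $\tau+4$ and $\tau+5$ then compute the same centers and weights, so $T\le\tau+5$. If $T\le\tau$, the sequence would be constant from $Q_{\tau-1}$ on, contradicting (a) and (b). This proves (c).

The failure probability is at most $2\gamma+o(1)$. Constant factors contribute only $O(1/\log s)$ to Eq. (7), so its $O(1)$ term does not depend on $\gamma$. Letting $\gamma\to0$ sufficiently slowly completes the proof. $\square$

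## 5. Dependence on the parameters

### 5.1. Rate of convergence

The leading term of Eq. (7) is $\log d/\log\lambda$ when $\delta=0$, and half of this when $\delta\ge1$. The regularizer does not enter the formula anywhere in the range $0\le\varepsilon\le n/d$.

The fuzzifier enters through $\lambda$. For example, take clusters of equal size with disjoint sets of cluster dimensions, anchors at the origin, and variance $\sigma^2<1$ in each cluster dimension. Then

$$\lambda=\frac{\alpha s(1-\sigma^2)^2}{8(\alpha-1)}\Big(\frac2{1+\sigma^2}\Big)^{(2\alpha-1)/(\alpha-1)},$$

which decreases as $\alpha$ grows.

When $\delta=0$, the separate weight vectors are essential. Both $P_j$ are then symmetric about the origin, so every half-space has $|\theta|\le1/2$. Hence $k$-means cannot recover the clusters, and neither can a variant in which the two clusters share one weight vector.

### 5.2. Large subspaces

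One might expect more cluster dimensions always to help. In fact, the condition $s=o(\sqrt d)$ cannot be relaxed by much more than a factor $\sqrt{\log n}$.

**Proposition 10.** *Let $\delta=0$, $s=o(d)$, $n\ge d^3$ and $0<\varepsilon\le n/d$. Suppose that*

$$\Big|\sum_h(\sigma_{1h}^2-\sigma_{2h}^2)\Big|\Big/\sqrt{d\log n}\to\infty.$$

*Then, with probability at least $2\pi_1\pi_2-o(1)$, Algorithm 1 ends with a cluster consisting of one point.*

### 5.3. Thin clusters

Theorem 9 holds even though FSC can have many spurious limits. A *slab of mass $r$* in a noise dimension $h_0$ is a region $\{x_{h_0}\in M\}$, where $M\subset J$ is an interval of length $\sqrt{12}\,r$.

**Theorem 11.** *Assume Eq. (3), with $\varepsilon=0$ and $d^{\alpha+2}\le n\le d^{O(1)}$. Let $r_0$ satisfy $s\log d=o(r_0^{-2p})$ and $r_0^{-2p}=o(d)$. With probability tending to 1, the following holds for every run started from the partition into a slab and its complement, for any noise dimension $h_0$ and any mass in $[d^{-(\alpha-1)/2},r_0]$.*

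*(a) Let $\alpha<3$, and let $\xi_*$ be the positive root of $(1+\xi)^\alpha=1+3\xi$. The run ends with a cluster of $(1+o(1))\,n(\xi_*d)^{-(\alpha-1)/2}$ points, which gives weight $\xi_*/(1+\xi_*)+o(1)$ to dimension $h_0$.*

*(b) Let $\alpha>3$. The mass of the small cluster grows geometrically until it exceeds $r_0$.*

Ref. [4] suggests a fuzzifier near 2. For $\alpha=2$ we have $\xi_*=1$, so every noise dimension supports a spurious cluster of about $n/\sqrt d$ points that gives half of its weight to that dimension. The proofs of Proposition 10 and Theorem 11 are in Appendix A.

## 6. Conclusions

We proved that FSC finds two planted subspace clusters from its own random initialization, with no separation of their centers. The number of cluster dimensions may grow arbitrarily slowly with $d$. For this model, Eqs. (4) and (7) give the analytic relation between the rate of convergence and the parameters that was left open in Ref. [4].

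The results are asymptotic and concern two clusters without outliers, so they do not explain the five-cluster timings in Ref. [4]. We do not claim that the condition $n\ge d^3$ is optimal. Some condition of this kind is to be expected, since Lloyd's algorithm can stall at almost every partition when the dimension is large relative to the sample [17].

## Appendix A. Proofs

For a rule $Q$, write $Q=b+S+Y$, where $S$ collects the noise dimensions and $Y$ collects those in $I$. Under each $P_j$ the two are independent, and the law of $S$ does not depend on $j$. With $F(u)=\Pr(b+S+u>0)$, we have

$$P_j(A)=\mathbb E_jF(Y),\quad \mathbb E_1Y=\pi_2a,\quad \mathbb E_2Y=-\pi_1a,\quad \operatorname{Var}_jY\le C\sum_{h\in I}(\ell_h^2+q_h^2). \tag{A.1}$$

### A.1. Proof of Lemma 2

Let $\chi=\mathbb Ee^{i(\ell x+qx^2)}$, with $x$ uniform on $J$, and let $\rho^2=\ell^2+q^2$. Near $\rho=0$ we have $|\chi|\le1-c\rho^2$, because $(x,x^2)$ has a nonsingular covariance matrix. We also have $|\chi|<1$ for $\rho>0$, and $|\chi|\le C\rho^{-1/2}$ by van der Corput's lemma. By compactness, there is an absolute $c>0$ such that

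$$|\chi|\le(1+\rho^2)^{-c}\le(1+\ell^2)^{-c}.$$

Put $m=8/c$. Once $\max\ell_h^2\le1/m$, Bernoulli's inequality gives $1+u^2\ell_h^2\ge(1+u^2/m)^{m\ell_h^2}$. So the characteristic function of $S$ is eventually bounded in modulus by $(1+u^2/m)^{-4}$. It converges to $e^{-u^2/2}$ by the central limit theorem. The distribution functions therefore converge uniformly. Fourier inversion and dominated convergence give the claim for the derivatives. $\square$

### A.2. Proof of Proposition 5

Condition on the indices of the initial centers $\mathbf z_1,\mathbf z_2$, which are then independent. Let $L$ be the norm of the noise part of $\mathbf z_1-\mathbf z_2$. Then

$$\ell_h=\frac{z_{1h}-z_{2h}}L,\qquad q_h=0,\qquad b=\frac{\|\mathbf z_2\|^2-\|\mathbf z_1\|^2}{2L}.$$

With probability $1-o(1)$, we have $L=(1+o(1))\sqrt{2d}$, $\sum_I\ell_h^2\le Cs/d$ and $b=b^\circ+O(s/\sqrt d)$. Here $b^\circ$ is the contribution of the noise dimensions, and it converges in law to $N(0,1/5)$. Define

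$$X_1=\frac1{\sqrt{2d}}\sum_{h\in I}\Delta_h(z_{1h}-z_{2h}),\qquad X_2=\frac1{2d}\sum_{h\in I}(\sigma_{1h}^2-\sigma_{2h}^2)(z_{1h}-z_{2h})^2.$$

The pair $(X_1,X_2)$ is independent of $b^\circ$. We claim that, for large $K$ and small $c$, with probability at least $1-\gamma/2$,

$$|b^\circ|\le K-1,\qquad |X_1|+|X_2|\ge c\Theta,\qquad |X_1-b^\circ X_2/2|\ge c(|X_1|+|X_2|). \tag{A.2}$$

The first bound is immediate. For the second, note that when $\delta>0$ the variable $X_1$ is log-concave with standard deviation of order $\delta/\sqrt d$. Its density is therefore at most $C\sqrt d/\delta$, which gives $|X_1|\ge c\delta/\sqrt d$ with probability close to 1. This suffices if $\delta^2\ge\beta s/2$. Otherwise, Eq. (2) shows that $dX_2$ has variance of order $s$. The Berry–Esseen theorem then gives $|X_2|\ge c\sqrt s/d$ with probability close to 1.

The third bound follows from the first if $|X_2|\le|X_1|/K$. Otherwise it holds unless $b^\circ$ lies in a short interval around $2X_1/X_2$, which is unlikely by independence.

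We now expand $F$ in Eq. (A.1). By Lemma 2, $F'(0)=\phi(b)+o(1)$, $F''(0)=-b\phi(b)+o(1)$ and $|F'''|\le C$. Moreover,

$$a=(1+o(1))X_1=O(s/\sqrt d),\qquad \mathbb E_1Y^2-\mathbb E_2Y^2=(1+o(1))X_2+O(a^2),$$

and $\mathbb E_j|Y|^3\le C|a|^3+C(s/d)^{3/2}$. Since $(s/d)^{3/2}=o(\Theta)$, we obtain

$$\theta_0=\phi(b)(X_1-b^\circ X_2/2)+o(|X_1|+|X_2|).$$

By Eq. (A.2), $|\theta_0|\asymp|X_1|+|X_2|\ge c\Theta$.

The Cauchy–Schwarz inequality bounds both $|X_1|+|X_2|$ and $\sum_Ie_h$ by $C(\delta\sqrt{s/d}+s/d)=C\sqrt s\,\Theta$. For $h\notin I$ we have $e_h\le12/L^2\le7/d$. Conditions (6) now follow from $\eta\sqrt s\to\infty$ and $s/\sqrt d=o(\eta)$. $\square$

### A.3. Proof of Proposition 6

**Lemma 12.** *If all entries of $V$ and $\tilde V$ lie in $[c,C]$, then*

$$|N(V)-N(\tilde V)|=O(\|V-\tilde V\|_1/d),\qquad \|\omega(V)-\omega(\tilde V)\|=O(\|V-\tilde V\|),$$

$$\sum_h\big(\omega_h(\tilde V)-\omega_h(V)\big)V_h\asymp\|\omega(\tilde V)-\omega(V)\|^2.$$

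**Proof.** The first two bounds follow by differentiation. For the third, let $u_h=\omega_h(V)^{1/\alpha}$ and $\tilde u_h=\omega_h(\tilde V)^{1/\alpha}$. Both vectors sum to $d$, and $u_h^{\alpha-1}V_h$ does not depend on $h$. So the linear term in the Taylor expansion of $\sum_h\tilde u_h^\alpha V_h$ about $u$ vanishes. The second derivatives are bounded above and below by positive constants. $\square$

We next record some formulas that hold for every balanced rule. Let $\mu=P(A)$ and $\kappa=\pi_1\pi_2\theta$, and put $g_h^x=\mathbb E[x_h1_A]$ and $g_h^y=\mathbb E[y_h1_A]$. Then

$$g_h^x=\kappa\Delta_h+\sum_j\pi_j\operatorname{Cov}_j(x_h,1_A),\qquad g_h^y=\kappa\Gamma_h+\sum_j\pi_j\operatorname{Cov}_j(y_h,1_A). \tag{A.3}$$

By Eq. (5) and $\varepsilon\le n/d$,

$$z_h^A=g_h^x/\mu+O(1/d),\qquad V_h^A=\nu_h+g_h^y/\mu-(z_h^A)^2+O(1/d). \tag{A.4}$$

The same holds for $B$, with $1/\mu$ replaced by $-1/(1-\mu)$. Conditionally on $A$ or on $B$, each coordinate has a bounded density and a bounded second moment. Hence $|z_h|\le C$ and $c\le V_h\le C$ in both clusters.

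By Eq. (1) and Lemma 12, the coefficients of $\tilde Q=d_B-d_A$ are

$$\begin{aligned}
\tilde\ell_h&=2(\omega_h^Az_h^A-\omega_h^Bz_h^B),\qquad \tilde q_h=\omega_h^B-\omega_h^A,\\
\tilde b&=\sum_h\big[\omega_h^B(z_h^B)^2-\omega_h^A(z_h^A)^2\big]+O\big(\|V^A-\nu\|^2+\|V^B-\nu\|^2\big).
\end{aligned}\tag{A.5}$$

The error term is $\sum_h(\omega^B_h-\omega^A_h)\nu_h$, which we bounded by comparing both weight vectors with $\omega(\nu)$.

**Proof of the proposition.** *Step 1: the moments.* By Eqs. (6a) and (A.1), $\mathbb E_jY^2=o(1)$. Since $d\zeta^2\to0$, Lemma 2 applies to $S$, and also to $S$ with any one term removed. Hence $\mu=\Phi(b)+o(1)$ and $\theta=o(1)$, and $Q$ is balanced.

Fix $h$ and $j$, and let $G(u)=P_j(Q-\ell_hx_h-q_hy_h+u>0)$. Then $G'(0)=\phi(b)+o(1)$ and $|G''|\le C$. For $f\in\{x_h,y_h\}$, conditioning on $x_h$ and expanding $G$ gives

$$\operatorname{Cov}_j(f,1_A)=G'(0)\operatorname{Cov}_j(f,\ell_hx_h+q_hy_h)+O(\ell_h^2+q_h^2).$$

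Each coordinate is symmetric about its mean under $P_j$, so $\operatorname{Cov}_j(x_h,y_h)=2\sigma_{jh}^2\mathbb E_jx_h=O(|\Delta_h|)$. Thus Eq. (A.3) becomes

$$\begin{aligned}
g_h^x&=(\phi(b)+o(1))\ell_h+O(\zeta),& g_h^y&=O(\zeta)&&(h\notin I),\\
g_h^x&=\kappa\Delta_h+O(|\ell_h|+|q_h|),& g_h^y&=\kappa\Gamma_h+O(e_h)&&(h\in I).
\end{aligned}$$

By Eq. (A.4), $V_h^A=1+O(\zeta)$ for $h\notin I$, and

$$V_h^A=\nu_h+\kappa\Gamma_h/\mu+O(e_h+\theta^2+\zeta)\qquad(h\in I).$$

The corresponding formulas hold for $B$. It follows that $N^A-N^B=O(\zeta+s|\theta|/d)$, and that $\omega_h=(1+o(1))\nu_h^{-p-1}$ in both clusters.

*Step 2: the new coefficients.* Let $R_0=2\phi(b)/(\mu(1-\mu))$. For $h\notin I$, Eq. (A.5) gives $\tilde\ell_h=(R_0+o(1))\ell_h+O(\zeta)$. Normalization therefore divides $\tilde Q$ by $R_0+o(1)$, and

$$(\ell_h')^2\le C\zeta,\qquad |q_h'|\le C(\zeta+s|\theta|/d)\qquad(h\notin I). \tag{A.6}$$

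Since $s^2=o(d)$, Lemma 2 applies to $S'$. For $h\in I$, using $\zeta=o(|\theta|)$, we get

$$\ell_h'=\frac{\kappa\Delta_h}{\phi(b)\nu_h^{p+1}}+O(|\ell_h|+|q_h|)+o(|\theta|),\qquad
q_h'=\frac{(p+1)\kappa\Gamma_h}{2\phi(b)\nu_h^{p+2}}+O(e_h)+o(|\theta|).$$

Consequently,

$$a'=\sum_{h\in I}(\ell_h'\Delta_h+q_h'\Gamma_h)=\frac{\lambda\theta}{\phi(b)}+O\Big(\sum_{h\in I}e_h\Big)+o(s|\theta|).$$

By Eq. (6c), this is the asserted formula. In particular $|a'|\asymp s|\theta|$. The same expansions give

$$\sum_{h\in I}e_h'\le C|a'|,\qquad \sum_{h\in I}\big((\ell_h')^2+(q_h')^2\big)\le C\Big(s\theta^2+\sum_{h\in I}e_h\Big)=o(|a'|). \tag{A.7}$$

In $\tilde b$, the dimensions in $I$ likewise contribute $o(|a'|)$. The noise dimensions contribute $\phi(b)^2\big((1-\mu)^{-2}-\mu^{-2}\big)+o(1)$. With $\psi=\phi/(1-\Phi)$, we obtain

$$b'=\tfrac12\big(\psi(b)-\psi(-b)\big)+o(1)+o(|a'|).$$

The normal hazard rate satisfies $0<\psi'<1$. Hence $|b'|\le K-c+o(|a'|)$.

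*Step 3: the new overlap.* Suppose first that $|a'|$ exceeds a large constant. By Eq. (A.1), the means $\mathbb E_1Q'$ and $\mathbb E_2Q'$ have opposite signs and absolute values at least $\beta|a'|/2$. The variances are $O(1+|a'|)$. Chebyshev's inequality gives $|\theta'|\ge1/2$.

Otherwise $a'$ is bounded and $|b'|\le K$. Apply Eq. (A.1) to $Q'$, with $F$ now defined by $b'$ and $S'$. By Eq. (A.7),

$$P_j(A')=F(\mathbb E_jY')+O(\operatorname{Var}_jY')=F(\mathbb E_jY')+o(|a'|).$$

So $Q'$ is balanced. By the mean value theorem, $\theta'=(\phi(b'+u)+o(1))a'$ for some $|u|\le|a'|$. This proves both assertions about $\theta'$.

Finally, let $|a'|\le\eta$. Condition (6a) for $Q'$ follows from the bound on $b'$ and Eq. (A.7). Condition (6b) follows from Eq. (A.6), since $s|\theta|/d\le C/d\le C\zeta$. Condition (6c) follows from $|\theta'|\asymp|a'|\asymp s|\theta|$, Eq. (A.7) and $\eta s\to\infty$. $\square$

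### A.4. Proof of Proposition 7

After renaming the planted clusters, we may assume that $\theta>0$. Let $P^A=\sum_j(\pi_jP_j(A)/\mu)P_j$ be the mixture with the same composition as $A$, and define $P^B$ similarly. The weight of $P_1$ in $P^A$ exceeds its weight in $P^B$ by $\kappa/(\mu(1-\mu))$.

Let $\Xi=(x_h,y_h)_h\in\mathbb R^{2d}$, and let $\Xi^A$ be its average over the data in $A$. The covariance matrix of $\Xi$ under $P_j$ is block diagonal with bounded blocks, so $\|\operatorname{Cov}_j(\Xi,1_A)\|\le C$. By Eqs. (5) and (A.3),

$$\|\Xi^A-\mathbb E_{P^A}\Xi\|\le C,\qquad \|\Xi^B-\mathbb E_{P^B}\Xi\|\le C. \tag{A.8}$$

Thus the noise part of $\Xi^A-\Xi^B$ has bounded norm, while its part in $I$ has norm at least $c\sqrt s\,\theta-C$. By Lemma 12, $|N^A-N^B|\le C(s+\sqrt d)/d=o(s^{-1/2})$.

Put

$$H^2=\|\mathbf z^A-\mathbf z^B\|^2+\|\omega^A-\omega^B\|^2.$$

Since $V_h=(N/\omega_h)^{1/(p+1)}$, the part of $\Xi^A-\Xi^B$ in $I$ has norm at most $CH+o(1)$. Hence $H\ge c\sqrt s\,\theta$ if $K_2$ is large.

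By Lemma 12, the average of $\tilde Q$ over the data in $A$ is

$$\sum_h\omega_h^B(z_h^A-z_h^B)^2+\sum_h(\omega_h^B-\omega_h^A)\Big(V_h^A-\frac{\varepsilon}{|A|}\Big)\ge cH^2-CH.$$

By Eq. (A.5), the vector $(\tilde\ell,\tilde q)$ has norm $O(H)$ and bounded entries. So Eq. (A.8) gives $\mathbb E_{P^A}\tilde Q\ge cH^2$ if $K_2$ is large. Symmetrically, $\mathbb E_{P^B}\tilde Q\le-cH^2$.

The mean of $\tilde Q$ is an affine function of the weight of $P_1$ in the mixture, and these inequalities show that it is increasing. Therefore $\mathbb E_1\tilde Q\ge cH^2$ and $\mathbb E_2\tilde Q\le-cH^2$. Bernstein's inequality bounds each of $P_1(\tilde Q\le0)$ and $P_2(\tilde Q>0)$ by $e^{-cH^2}$. $\square$

### A.5. Proof of Proposition 8

Let $d_j^*$ be the distance (1) formed from the true means and variances of $P_j$, and let $Q^*=d_2^*-d_1^*$. This rule is deterministic.

Define $H$ as in Section A.4, using these true parameters. Both values of $N$ are $1+O(s/d)$, so Eq. (2) gives $H^2\ge cs$. Lemma 12 gives $\mathbb E_1Q^*\ge cH^2$ and $\mathbb E_2Q^*\le-cH^2$. By Bernstein's inequality, with probability $1-O(ne^{-cs})$ we have $Q^*\ge cs$ on $D_1$, $Q^*\le-cs$ on $D_2$, and $\|\mathbf x_i\|^2\le Cd$ for all $i$.

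Now let $\theta\ge1-1/n$; the other sign is symmetric. By Eq. (5) and the Cauchy–Schwarz inequality, the values $z_h$ and $V_h$ of $A$ and $B$ are within $O(1/d)$ of the true means and variances of $P_1$ and $P_2$. Hence

$$|\tilde Q(\mathbf x_i)-Q^*(\mathbf x_i)|\le\frac Cd\sum_h(1+x_{ih}^2)\le C.$$

So $\tilde Q$ and $Q^*$ have the same sign at every data point. $\square$

### A.6. Proof of Proposition 10

Let $G=|\sum_h(\sigma_{1h}^2-\sigma_{2h}^2)|$. Since $G\le s$, the hypothesis implies $\log n=o(d)$.

With probability at least $2\pi_1\pi_2$, the initial centers come from different planted clusters. Name them so that $\mathbf z_2$ comes from the cluster with the larger total variance. For any other data point $\mathbf x$, the difference $\|\mathbf x-\mathbf z_2\|^2-\|\mathbf x-\mathbf z_1\|^2$ is a sum of $d$ independent subexponential terms, and its mean is $G$. It is positive with probability at least $1-e^{-cG^2/d}=1-o(1/n)$. So $\mathbf z_2$ is alone in its initial cluster.

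After the update, this cluster has center $\mathbf z_2$ and equal weights. The other cluster has $z_h=o(1)$ and $V_h=\nu_h+o(1)$ for all $h$. By Bernstein's inequality, with probability $1-o(1)$ every data point other than $\mathbf z_2$ has distance $(2+o(1))d$ to the small cluster and $(1+o(1))d$ to the large one. So the partition does not change. $\square$

### A.7. Proof of Theorem 11

Let $W(\mathbf x)=\sum_{h\notin I}x_h^2$. Call $\mathbf x$ *typical* if its noise coordinates lie in $J$, $|W(\mathbf x)-d|\le d^{2/3}$ and $\max_hx_h^2\le C\log d$. For large $C$, a point is atypical with probability at most $n^{-2}$. So we may assume that all data points are typical.

We consider masses $r$ with $cd^{-1/(2p)}\le r\le2r_0$. Since $n\ge d^{\alpha+2}$, the error in Eq. (5) is $O(r/d)$.

Let $\iota_d\to0$ sufficiently slowly, and let $K_3$ be a large constant. Call a rule *thin with interval $M$*, where $M\subset J$ has length $\sqrt{12}\,r$, if the following two conditions hold.

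(T1) A typical $\mathbf x$ for which $x_{h_0}$ is farther than $\iota_dr$ from the endpoints of $M$ lies in $A$ if and only if $x_{h_0}\in M$.

(T2) $|\hat{\mathbb E}[f1_A]|\le K_3r/d$ for $f\in\{x_h,y_h\}$ and every noise dimension $h\ne h_0$.

The initial slab is thin by Eq. (5). For a thin rule, write $v=V_{h_0}^A$, $z=z_{h_0}^A$ and $\xi=v^{-p}/d$. Condition (T1), with Eq. (5) applied to slabs, shows that $|A|=(1+o(1))nr$, that $v=(1+o(1))r^2$, and that $z$ is within $o(r)$ of the midpoint of $M$. Let

$$\Lambda(\xi)=\frac{(1+\xi)^\alpha-1}{3\xi}.$$

**Lemma 13.** *If $Q$ is thin and $r$ is in the above range, then $Q'$ is thin with interval $[z-R,z+R]\cap J$, where $R^2=3v\Lambda(\xi)$.*

**Proof.** By (T2) and Eq. (5), both clusters have $z_h=O(1/d)$ and $V_h=1+O(1/d)$ in every noise dimension $h\ne h_0$.

For $h\in I$, the coordinates $x_h$ and $x_{h_0}$ are independent under $P$. So by (T1), the law of $x_h$ given $A$ is at most twice its unconditional law, apart from a negligible atypical part. Hence $|z_h^A|\le C$ and $c\le V_h^A\le C$. The same bounds hold for $B$ in every dimension, since $P(B)\to1$.

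It follows that $N^A=(1+\xi+O(s/d))^{-\alpha}$ and $N^B=1+O(s/d)$. At typical points,

$$d_A=N^A\big[v^{-p-1}(x_{h_0}-z)^2+W+O(s\log d)\big],\qquad d_B=W+O(s\log d).$$

Since $\xi\le C$ and $s\log d=o(\xi d)$, we obtain

$$\tilde Q=N^Av^{-p-1}\big[(1+o(1))R^2-(x_{h_0}-z)^2\big].$$

This $o(1)$ term does not depend on $\iota_d$, so $Q'$ satisfies (T1).

For (T2), fix the other coordinates at typical values. As a function of $x_{h_0}$, the rule $\tilde Q$ is then a parabola whose slopes at its roots have order $r^{-2p-1}$. Changing another noise coordinate $x_h$ within $J$ adds $O(\xi+K_3/d)$ to this parabola. Since $\xi d\to\infty$, this is $O(\xi)$, with a constant independent of $K_3$. The roots therefore move by $O(\xi r^{2p+1})=O(r/d)$.

The functions $x_h$ and $y_h$ are bounded, centered and independent of the other coordinates. Hence $|\mathbb E[f1_{A'}]|\le Cr/d+Cn^{-2}$ for both of them. The new interval has length of order $r$, so Eq. (5) gives (T2) if $K_3$ is large. $\square$

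**Proof of the theorem.** Measure the width of a thin cluster by $\rho=\xi^{-1/(2p)}$, and let $f(\rho)=\rho\sqrt{\Lambda(\xi)}$. The old interval lies in $J$, and the new one is cut by $J$ on at most one side. Lemma 13 therefore gives

$$(1-o(1))\min\Big\{f(\rho),\frac{\rho+f(\rho)}2\Big\}\le\rho'\le(1+o(1))f(\rho). \tag{A.9}$$

The function $\Lambda$ increases strictly from $\alpha/3$ to infinity. If $\alpha>3$, then Eq. (A.9) gives $\rho'\ge(1+c)\rho$, which proves (b).

Let $\alpha<3$, so that $\Lambda(\xi_*)=1$, and put $\rho_*=\xi_*^{-1/(2p)}$. The function $f$ is increasing, because

$$3f(\rho)^2=(1+\rho^{2p})^\alpha-\rho^{2p\alpha}.$$

Thus both bounding functions in Eq. (A.9) are increasing, exceed $\rho$ for $\rho<\rho_*$, and are less than $\rho$ for $\rho>\rho_*$.

Fix any small closed interval centered at $\rho_*$. For large $d$, Eq. (A.9) keeps $\rho$ in this interval once it has entered. Outside the interval, $\rho$ moves toward it by a factor bounded away from 1, and cannot jump over it. So the run stays in the range of Lemma 13 and eventually remains in the interval.

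At termination we therefore have $\xi=\xi_*+o(1)$. The size of the cluster is $(1+o(1))n(\xi d)^{-1/(2p)}$, and its weight in dimension $h_0$ is $\xi/(1+\xi+o(1))$. This proves (a). As before, we let $\gamma\to0$ slowly. $\square$
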